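# Optimal Nondecreasing Distance Tolls on Networks with Polynomial Travel Times: An Additive Approximation Scheme and Tight Bounds on the Number of Linear Pieces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonlinear road tariff charges each trip a function of its distance inside a tolling area. We study how to choose this function to maximize the social benefit at user equilibrium. The network is arbitrary, demand is elastic and bounded, and users share one value of time. Travel times are polynomials of degree at most $p$ with nonnegative coefficients. Let $W^*$ be the first-best social benefit, and let $\Gamma$ be the highest trip value times the potential demand, divided by $W^*$.

We give a randomized algorithm that finds a tariff within $\epsilon W^*$ of the best nondecreasing tariff. Its running time is $(2\Gamma)^{\mathrm{poly}(p/\epsilon)}$ times a polynomial in the input size. The tariff has $O(p\epsilon^{-2}\log 2\Gamma)$ linear pieces, however large the network, and this order is necessary in the worst case.

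For convex or concave tariffs with a bounded per-mile rate, and for bounded $\Gamma$, the worst-case number of pieces is $\Theta(\sqrt p/\epsilon)$. The exponential factor in the running time falls to $2^{O(\sqrt p/\epsilon)}$, which is optimal under the Gap Exponential Time Hypothesis. The approximation problem becomes NP-hard for a constant $\epsilon$ if tolls may decrease with distance, if $p$ is unbounded, or if the error is measured relative to the optimal tariff's own benefit.

## EXECUTIVE SUMMARY

For networks with polynomial travel times, bounded elastic demand and one value of time, this report provides the following:

- A method for choosing among all nondecreasing tariffs, with a global guarantee that holds at every equilibrium of the chosen tariff. For fixed degree and accuracy, it takes polynomial time whenever $\Gamma$ is polynomially bounded.
- The worst-case number of linear pieces that a near-optimal tariff needs, up to a constant factor.
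- Networks on which a prescribed number of pieces captures almost none of the gain from nonlinear pricing.
- Hardness results that explain the restrictions to nondecreasing tariffs, bounded degree and additive error.

## CHAPTER 1: INTRODUCTION

A distance tariff charges $T(\ell)$ for a trip that covers distance $\ell$ inside a tolling area. Area licences, per-mile fees, mileage caps and volume discounts are all of this form. An agency that adopts such a tariff faces two questions: how to find the best function $T$, and how complicated it has to be.

Lawphongpanich and Yin (2012) pose the design problem for general networks as a mathematical program with equilibrium constraints. They restrict $T$ to two linear pieces and apply a coordinate search, which may stop at a local optimum. They justify the restriction by appeal to Wilson (1993). In Wilson's smooth markets with one-dimensional customer types, a tariff with $n$ parts loses only order $1/n^2$ (see also Bergemann et al., 2021). Meng et al. (2012) optimize piecewise linear distance tolls with a genetic algorithm. Liu et al. (2014) give a global method based on semi-infinite programming for logit route choice. We know of no earlier approximation scheme for the design problem on general networks, nor of a network counterpart to Wilson's bound.

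The closest algorithmic result is that of Chawla et al. (2022), who give a multiplicative approximation scheme for revenue-maximizing prices of totally ordered items. Permits for increasing distances are such items. However, their items are listed explicitly and their buyers do not interact. A road network has exponentially many trip lengths, and its users congest one another. Moreover, the social benefit can jump under an arbitrarily small change of tariff, and finding one cheapest path under a step tariff is already NP-hard.

This report answers both questions for travel times that are polynomials of degree at most $p$ with nonnegative coefficients. The table summarizes the results for an error of $\epsilon W^*$, under the assumptions of Chapter 2. Running times omit a polynomial in the input size. Lower bounds are worst cases over networks, for small $\epsilon$ and an upper bound on $\Gamma$ of at least 6.

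| Tariffs | Linear pieces | Running time | Lower bound under Gap-ETH |
|---|---|---|---|
| Nondecreasing | $\Theta(p\epsilon^{-2}\log 2\Gamma)$ | $(2\Gamma)^{O(p^3\epsilon^{-4}\log(2p/\epsilon))}$, randomized | $2^{\Omega(p/\epsilon^2)}$ |
| Convex or concave, with bounded rate and bounded $\Gamma$ | $\Theta(\sqrt p/\epsilon)$ | $2^{O(\sqrt p/\epsilon)}$ | $2^{\Omega(\sqrt p/\epsilon)}$ |

For fixed $p$ and $\Gamma$, the worst-case loss from using $n$ pieces is therefore of order $n^{-1/2}$ in the first row and $n^{-1}$ in the second.

The algorithm has two main ingredients. The first is that a small proportional discount protects the social benefit against errors in the tariff. Discounting to protect *revenue* is an idea attributed to Nisan (see Balcan et al., 2008), and Wu and Möhring (2021) give square-root sensitivity bounds for the cost of approximate equilibria. The second ingredient is an inequality that locates the breakpoints of an unknown tariff with a number of guesses independent of the size of the network. Its use follows the analysis of random coordinate descent (Nesterov, 2012). The lower bounds accumulate small cost differences along a chain of links, a mechanism also found in Kleer and Schäfer (2019).

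Chapter 2 states the model, and Chapter 3 analyses the discount. Chapter 4 gives the algorithms, Chapter 5 proves the lower bounds, and Chapter 6 concludes. The Appendix computes approximate equilibria with the Frank-Wolfe algorithm.

## CHAPTER 2: PRICING FUNCTIONS AND USER EQUILIBRIUM

Let $\Omega$ be the set of links of a directed network and $K$ the set of origin-destination (OD) pairs. Each link has a nonnegative chargeable length, which is zero outside the tolling area. The chargeable length of a simple path $r$ is $\ell_r$, and $L>0$ is a given upper bound on all $\ell_r$. Tolls are measured in units of time. We assume the following throughout.

- The travel time $s_a$ on link $a$ is a polynomial in that link's flow. It has degree at most $p$, where $p\ge1$, nonnegative coefficients, and $s_a(0)>0$.
- The inverse demand $D_k^{-1}:[0,\infty)\to[0,V]$ is nonincreasing and vanishes beyond $q_k$. The potential demand is $Q=\sum_kq_k$.

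In statements about algorithms, all data are rational and each $D_k^{-1}$ is piecewise linear, with jumps allowed.

A *tariff* is a function $T:[0,L]\to[0,\infty)$ with $T(0)=0$. It has *$n$ pieces* if $(0,L]$ splits into $n$ intervals on each of which it is affine. We consider three classes. The class $\mathcal M$ contains all nondecreasing tariffs. The classes $\mathcal C^+$ and $\mathcal C^-$ contain the tariffs that are, respectively, convex and concave on $(0,L]$, with all difference quotients there in $[0,V/L]$. All three allow an access fee.

A nonnegative path flow $f$ induces link flows $v_a$ and demands $d_k$. Define

$$B(f)=\sum_k\int_0^{d_k}D_k^{-1},\qquad \Phi(f)=\sum_a\int_0^{v_a}s_a,\qquad R_T(f)=\sum_rT(\ell_r)f_r .$$

The *equilibria* under $T$ are the minimizers of the convex function

$$F_T=\Phi-B+R_T .$$

Equivalently, each OD pair has a number $\pi_k$ between the one-sided limits of $D_k^{-1}$ at $d_k$ such that its used paths cost $\pi_k$ and no path costs less. Here cost means time plus toll, and the left limit at zero is taken to be $V$.

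Put $\Psi(T)=-\min F_T$, and let $\Psi_0$ be its value for the zero tariff. A flow is a *$\delta$-equilibrium* if $F_T(f)\le-\Psi(T)+\delta$.

The *social benefit* is $W(f)=B(f)-\sum_av_as_a(v_a)$. We assume that its maximum $W^*$ over all flows is positive, and set

$$\Gamma=VQ/W^*\ge1 .$$

For a class $\mathcal T$, let $\mathrm{OPT}(\mathcal T)$ be the supremum of $W$ over all equilibria of all tariffs in $\mathcal T$. A tariff is *$\epsilon$-optimal for $\mathcal T$* if every one of its equilibria satisfies

$$W\ge\mathrm{OPT}(\mathcal T)-\epsilon W^* .$$

We take $0<\epsilon\le1$. Finally, let $X(f)=\sum_av_as_a(v_a)-\Phi(f)\ge0$, so that $W=-F_0-X$.

**Lemma 2.1:** We have $W^*\le\Psi_0\le\min\{2W^*,VQ\}$. An equilibrium $f$ under any tariff $T$ satisfies $X(f)+R_T(f)\le\Psi_0$ and $d_k\le q_k$, and it uses no path with toll at least $V$. The tariffs $T$ and $\min\{T,V\}$ have the same equilibria and the same value of $\Psi$.

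**Proof:** The bounds $W^*\le\Psi_0\le VQ$ follow from $W\le B-\Phi\le VQ$. Convexity gives $v\,s_a(v/2)\le\int_0^vs_a$. Together with the concavity of $B$, this yields $W(f/2)\ge(B(f)-\Phi(f))/2$ for every flow, so $\Psi_0\le2W^*$.

At an equilibrium, $\sum_av_as_a(v_a)+R_T(f)=\sum_k\pi_kd_k\le B(f)$. Subtracting $\Phi(f)$ gives $X+R_T\le\Psi_0$. The remaining claims follow from the equilibrium conditions, because travel times are positive and $\pi_k\le V$. □

The next lemma combines standard techniques and is proved in the Appendix.

**Lemma 2.2:** Given a nondecreasing piecewise linear tariff with rational data, a $\zeta$-equilibrium can be computed deterministically in time polynomial in the input size and $VQ/\zeta$.

## CHAPTER 3: STABILITY OF THE SOCIAL BENEFIT UNDER A DISCOUNT

Suppose that users are indifferent between a fast tolled path and a slow free one. A tiny toll increase may then move them all to the slow path and cause a large loss. A discount breaks such ties in the favourable direction, but it also changes congestion. The following lemma bounds the combined effect.

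**Lemma 3.1:** Let $0<\alpha\le1$ and $\kappa=4p/(4p+\alpha)$. If $f$ is a $\delta$-equilibrium under $T$ and $f'$ is a $\delta'$-equilibrium under $\kappa T$, then

$$W(f')\ge W(f)-2\alpha\Psi_0-\frac{12p}{\alpha}(\delta+\delta').$$

**Proof:** Put $\lambda=4p/\alpha$ and $E=F_T+\Psi(T)\ge0$. We first show that any two flows $f,f'$ satisfy

$$X(f')\le(1+\alpha)X(f)+\lambda\,\big(E(f)+E(f')\big).\tag{3.1}$$

Let $J=\Phi(f)+\Phi(f')-2\Phi((f+f')/2)$. Since $F_T-\Phi$ is convex, $J\le E(f)+E(f')$.

Constant terms of $s_a$ contribute to neither $X$ nor $J$. Consider a term $cv^j$ with $1\le j\le p$, and put $A=v_a^{(j+1)/2}$ and $A'=(v'_a)^{(j+1)/2}$. The term contributes $\frac{cj}{j+1}A^2$ to $X(f)$ and $\frac{cj}{j+1}A'^2$ to $X(f')$. Because $v^{(j+1)/2}$ is convex, its contribution to $J$ is at least

$$\frac{c}{j+1}\Big(A^2+A'^2-\frac{(A+A')^2}{2}\Big)=\frac{c\,(A'-A)^2}{2(j+1)} .$$

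Multiply the inequality $A'^2\le(1+\alpha)A^2+(2/\alpha)(A'-A)^2$ by $cj/(j+1)$ and sum over all terms and links. The result is $X(f')\le(1+\alpha)X(f)+\lambda J$, which proves (3.1).

Now take $f,f'$ as in the statement. The identity $(1+\lambda)F_{\kappa T}=F_0+\lambda F_T$ and the inequality $F_{\kappa T}(f')\le F_{\kappa T}(f)+\delta'$ give

$$F_0(f')-F_0(f)\le\lambda\big(E(f)-E(f')\big)+(1+\lambda)\delta'.$$

When this is added to (3.1), the terms in $E(f')$ cancel. Hence

$$W(f)-W(f')\le\alpha X(f)+2\lambda(\delta+\delta').$$

Finally, apply (3.1) with $\alpha=1$ to the pair consisting of an exact equilibrium under $T$ and the flow $f$. By Lemma 2.1, this gives $X(f)\le2\Psi_0+4p\delta$. Since $4p\alpha\le\lambda$, the claim follows. □

## CHAPTER 4: FINDING NEAR-OPTIMAL NONLINEAR TARIFFS

Section 4.1 reduces the design problem to constructing a short list of tariffs. Section 4.2 constructs the list for $\mathcal M$, and Section 4.3 does so for $\mathcal C^\pm$.

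We first fix the units. Compute $\zeta$-equilibria $f$ under the zero tariff for $\zeta=VQ/2,VQ/4,\dots$ until $-F_0(f)\ge\zeta$. This happens with $VQ/\zeta\le4\Gamma$, and then $\zeta-F_0(f)$ lies between $\Psi_0$ and $2\Psi_0$. Rescale flow and time so that this number and $Q$ both equal one. Then

$$Q=1,\qquad\Psi_0\le1,\qquad W^*\ge\tfrac14,\qquad\tfrac12\le V\le\Gamma .$$

Throughout the chapter,

$$\alpha=\frac1{\lceil52/\epsilon\rceil},\qquad\delta=\frac{\alpha^2}{12p},\qquad\kappa=\frac{4p}{4p+\alpha}.$$

### 4.1. Selecting a Tariff from a List

Say that $S$ *covers* $T$ if $S(\ell_r)\ge\min\{T(\ell_r),V\}$ for every path $r$ and $\Psi(S)\ge\Psi(T)-4\delta$. The two tariffs need not be uniformly close. The following procedure takes a list of nondecreasing piecewise linear tariffs.

**Selection Procedure**

Step 1: For each $S$ in the list, compute a $\delta$-equilibrium $f_S$ under $\kappa S$.

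Step 2: Choose $\hat S$ to maximize $W(f_S)$, and return $\kappa^2\hat S$.

**Lemma 4.1:** Let $T^\circ\in\mathcal T$ have an equilibrium $f^\circ$ with $W(f^\circ)\ge\mathrm{OPT}(\mathcal T)-\alpha$. If some member of the list covers $\kappa T^\circ$, then the procedure returns an $\epsilon$-optimal tariff for $\mathcal T$.

**Proof:** Let $S$ cover $T=\kappa T^\circ$, and let $f$ be an equilibrium under $S$. Every path used by $f$ has $S(\ell_r)<V$, and hence $T(\ell_r)\le S(\ell_r)$. Therefore

$$F_T(f)\le F_S(f)=-\Psi(S)\le-\Psi(T)+4\delta,$$

so $f$ is a $4\delta$-equilibrium under $\kappa T^\circ$.

Let $\hat f$ be any equilibrium under $\kappa^2\hat S$. Three applications of Lemma 3.1 give

$$W(f)\ge W(f^\circ)-6\alpha,\qquad W(f_S)\ge W(f)-3\alpha,\qquad W(\hat f)\ge W(f_{\hat S})-3\alpha .$$

Since $W(f_{\hat S})\ge W(f_S)$, the total error is at most $13\alpha\le\epsilon/4\le\epsilon W^*$. □

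### 4.2. Nondecreasing Tariffs

Scale distances so that $L$ and all link lengths are integers. Define the price levels $\tau_j=(1+\delta)^j-1$, and let $n$ be the least index with $\tau_n\ge V$. Then $n=O(\delta^{-1}\log2\Gamma)$.

For $\theta=(\theta_0,\dots,\theta_{n-1})\in\{0,\dots,L\}^n$, let $S_\theta(\ell)=\tau_j$ for the least $j$ with $\ell\le\theta_j$. If there is no such $j$, let $S_\theta(\ell)=\tau_n$. In words, a permit for distance $\theta_j$ costs $\tau_j$, and each user buys the cheapest permit that suffices. The tariff $S_\theta$ is nondecreasing and has at most $n+1$ pieces. The function $\psi(\theta)=\Psi(S_\theta)$ takes values in $[0,1]$ and is nondecreasing in every coordinate.

Fix a target $T\in\mathcal M$, which the algorithm does not know. Let $\theta^*_j$ be the largest integer $\ell\le L$ with $T(\ell)\le\tau_j$. Since $\tau_j=(1+\delta)\tau_{j-1}+\delta$, at every integer length we have

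$$\min\{T,V\}\le S_{\theta^*}\le(1+\delta)\min\{T,V\}+\delta .$$

Evaluating $F_{S_{\theta^*}}$ at an equilibrium under $T$ and using Lemma 2.1 gives $\psi(\theta^*)\ge\Psi(T)-2\delta$. Writing $\Delta(\theta)=\psi(\theta^*)-\psi(\theta)$, we conclude that

$$S_\theta\text{ covers }T\quad\text{whenever}\quad\theta\le\theta^*\text{ and }\Delta(\theta)\le2\delta.\tag{4.1}$$

There are too many vectors $\theta$ to enumerate, because $L$ may be exponential in the input size. The next lemma shows that raising one coordinate at a time makes steady progress. Let $\theta^{[j]}$ denote $\theta$ with its $j$th coordinate replaced by $\theta_j^*$.

**Lemma 4.2:** If $\theta\le\theta^*$, then

$$\sum_{j=0}^{n-1}\big(\psi(\theta^{[j]})-\psi(\theta)\big)\ge\frac{\Delta(\theta)^2}{32p}.$$

**Proof:** Write $R_\theta$ and $F_\theta$ for $R_{S_\theta}$ and $F_{S_\theta}$. Let $f$ and $f^*$ be equilibria under $S_\theta$ and $S_{\theta^*}$. No user pays $\tau_n$, so $f^*=\sum_{j<n}f^{*j}$, where $f^{*j}$ is the part that pays $\tau_j$.

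Let $\rho_{kj}$ be the share of the demand $d_k^*$ carried by $f^{*j}$, with $\rho_{kj}=1/n$ if $d_k^*=0$. Obtain $f^j$ from $f$ by multiplying the flows of OD pair $k$ by $\rho_{kj}$. Thus $f=\sum_jf^j$. For $\gamma=\Delta(\theta)/(16p)$, define the nonnegative flows

$$\tilde f^j=f+\gamma\,(f^{*j}-f^j).$$

We bound the three parts of $F$ in turn.

*Benefit.* The demand of OD pair $k$ in $\tilde f^j$ is $d_k+\gamma\rho_{kj}(d_k^*-d_k)$. By concavity and $\sum_j\rho_{kj}=1$,

$$\sum_j\big(B(\tilde f^j)-B(f)\big)\ge\gamma\big(B(f^*)-B(f)\big).$$

*Tolls.* The tariff $S_{\theta^{[j]}}$ is at most $S_\theta$ everywhere, and at most $\tau_j$ on the paths of $f^{*j}$. Hence $R_{\theta^{[j]}}(\tilde f^j)\le R_\theta(f-\gamma f^j)+\gamma R_{\theta^*}(f^{*j})$. Summing gives

$$\sum_j\big(R_{\theta^{[j]}}(\tilde f^j)-R_\theta(f)\big)\le\gamma\big(R_{\theta^*}(f^*)-R_\theta(f)\big).$$

*Travel times.* Fix a link $a$. Put $z=\max\{v_a,v_a^*\}$, and let $u_j$ be the signed flow of $f^{*j}-f^j$ on $a$. Since both decompositions have nonnegative parts,

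$$\sum_ju_j=v_a^*-v_a,\qquad|u_j|\le z,\qquad\sum_ju_j^2\le2z^2 .$$

Because $\gamma\le1/(2p)$, we have $s_a'\le2s_a'(z)$ on $[0,(1+\gamma)z]$. Taylor's theorem gives

$$\sum_j\int_{v_a}^{v_a+\gamma u_j}s_a\le\gamma s_a(v_a)(v_a^*-v_a)+2\gamma^2z^2s_a'(z).$$

Comparing coefficients shows that $z^2s_a'(z)$ is at most $p+1\le2p$ times the contribution of link $a$ to $X(f)+X(f^*)$. That sum is at most 2 by Lemma 2.1. Summing over links and using the convexity of $\Phi$ yields

$$\sum_j\big(\Phi(\tilde f^j)-\Phi(f)\big)\le\gamma\big(\Phi(f^*)-\Phi(f)\big)+8p\gamma^2 .$$

Since $\psi(\theta^{[j]})\ge-F_{\theta^{[j]}}(\tilde f^j)$, the three bounds show that the sum in the lemma is at least $\gamma\Delta(\theta)-8p\gamma^2=\Delta(\theta)^2/(32p)$. □

The algorithm guesses the value of $\psi$ that a correct threshold would produce. It then uses bisection to find a threshold that reaches this value. Put

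$$\sigma=\frac{\delta^2}{128pn},\qquad H=\frac{64pn}{\delta}.$$

Lemma 2.2 provides a deterministic estimate $\hat\psi\ge0$ with $\psi-\sigma\le\hat\psi\le\psi$. The estimate need not be monotone.

**Threshold Search Algorithm**

Step 1: Draw $j_1,\dots,j_H$ independently and uniformly from $\{0,\dots,n-1\}$.

Step 2: For every sequence $0\le z_1\le\dots\le z_H\le1$ of multiples of $\sigma$, set $\theta=0$ and perform Step 3 for $t=1,\dots,H$. Unless the sequence is discarded, add the final $S_\theta$ to the list.

Step 3: If $\hat\psi(\theta)\ge z_t$, leave $\theta$ unchanged. Otherwise, regard $\hat\psi$ as a function of coordinate $j_t$ alone. If its value at $L$ is below $z_t$, discard the sequence. If not, bisect between the current coordinate and $L$ to find an integer $u$ with value at least $z_t$ at $u$ and below $z_t$ at $u-1$. Set $\theta_{j_t}=u$.

Step 4: Apply the Selection Procedure to the list.

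**Lemma 4.3:** For each fixed $T\in\mathcal M$, the list contains a tariff covering $T$ with probability at least $1/2$.

**Proof:** We follow one of the enumerated sequences. Put $z_0=0$. If $\theta$ is the vector before round $t$, let

$$z_t=\max\big\{z_{t-1},\ \sigma\lfloor\psi(\theta^{[j_t]})/\sigma\rfloor-\sigma\big\}.$$

We show by induction that $\theta\le\theta^*$ and $\hat\psi(\theta)\ge z_t$ after round $t$. If $z_t=z_{t-1}$, the round changes nothing. Otherwise, every value of coordinate $j_t$ that is at least $\theta^*_{j_t}$ gives $\hat\psi\ge\psi(\theta^{[j_t]})-\sigma\ge z_t$. So the sequence is not discarded, and any bisection returns $u\le\theta^*_{j_t}$. This proves the claim.

In both cases, the value of $\psi$ after the round is at least $z_t\ge\psi(\theta^{[j_t]})-2\sigma$.

Let $\bar\Delta_t$ be the expectation of $\Delta(\theta)\ge0$ after round $t$. It is nonincreasing in $t$. The index $j_t$ is independent of the earlier rounds, so Lemma 4.2 and Jensen's inequality give

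$$\bar\Delta_t\le\bar\Delta_{t-1}-\frac{\bar\Delta_{t-1}^2}{32pn}+\frac{\delta^2}{64pn}.$$

Suppose that $\bar\Delta_H>\delta$. Then $\bar\Delta_t\le\bar\Delta_{t-1}-\bar\Delta_{t-1}^2/(64pn)$ in every round, so $1/\bar\Delta_t\ge1/\bar\Delta_{t-1}+1/(64pn)$. Summing gives $1/\bar\Delta_H\ge1/\delta$, a contradiction.

Thus $\bar\Delta_H\le\delta$. Markov's inequality and (4.1) complete the proof. □

**Theorem 4.4:** With probability at least $1/2$, the Threshold Search Algorithm returns an $\epsilon$-optimal tariff for $\mathcal M$. The tariff is a nondecreasing step function with $O(p\epsilon^{-2}\log2\Gamma)$ pieces. The running time is

$$(2\Gamma)^{O(p^3\epsilon^{-4}\log(2p/\epsilon))}$$

times a polynomial of fixed degree in the input size.

**Proof:** Choose $T^\circ$ as in Lemma 4.1 and apply Lemma 4.3 to $\kappa T^\circ$. The output has at most $n+1$ pieces.

Since $1/\sigma=2H/\delta$, the number of sequences in Step 2 is

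$$\binom{H+1/\sigma}{H}\le(9/\delta)^H,\qquad\text{where }H=O(p^3\epsilon^{-4}\log2\Gamma).$$

Each sequence needs $O(H\log2L)$ calls to Lemma 2.2. Each call takes time polynomial in the input size, $\Gamma$, $p$ and $1/\epsilon$. □

Pooling the lists from $i$ independent runs reduces the failure probability to $2^{-i}$. Trying all $n^H$ index sequences makes the algorithm deterministic and multiplies its running time by $n^H$.

### 4.3. Convex and Concave Tariffs

These classes admit short lists that approximate every member uniformly. The size bound below is classical (Dudley, 1974; Bronshtein, 1976). We include a proof because the list must be computed. Let $\mathcal G$ be the set of convex functions from $[0,1]$ to $[0,2]$ with slopes in $[0,1]$.

**Lemma 4.5:** In time $2^{O(n)}$, one can list convex functions with slopes in $[0,1]$ and at most $n$ pieces so that every $G\in\mathcal G$ satisfies $G\le S\le G+7/n^2$ for some listed $S$.

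**Proof:** For $u\in[0,2]$, let $Y(u)=\min_{x\in[0,1]}\{G(x)+(u-x)^2/2\}$. Then $0\le Y\le4$, the function $Y$ is convex, and $Y-u^2/2$ is concave. Hence the integers $y_i=\lfloor n^2Y(i/n)\rfloor$, for $0\le i\le2n$, have second differences in $\{-1,0,1,2\}$. There are $2^{O(n)}$ such sequences, and we enumerate them.

For each sequence, put

$$\underline G(x)=\max_i\big\{y_i/n^2-(i/n-x)^2/2\big\}.$$

For the sequence that comes from $G$, clearly $\underline G\le G$. If $\mu\in[0,1]$ is a subgradient of $G$ at $x$, then $Y(u)\ge G(x)+\mu(u-x)-\mu^2/2$. Equivalently,

$$Y(u)-(u-x)^2/2\ge G(x)-(u-x-\mu)^2/2 .$$

Taking $u=i/n$ nearest to $x+\mu$ gives $\underline G\ge G-2/n^2$.

By linear programming, seek $G'\in\mathcal G$ that is affine between consecutive multiples of $1/n^2$ and satisfies $\underline G\le G'\le\underline G+2/n^2$ at those points. For the sequence that comes from $G$, the interpolant of $G$ is feasible, and every solution satisfies $|G'-G|\le3/n^2$ on $[0,1]$.

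Split $[0,1]$ into at most $n$ intervals so that, on each, the length plus the interior increase in the slope of $G'$ is at most $2/n$. Interpolating $G'$ at their endpoints raises it by at most $1/n^2$. Adding $3/n^2$ to this interpolant gives $S$. □

**Theorem 4.6:** For each of $\mathcal C^+$ and $\mathcal C^-$, a deterministic algorithm finds an $\epsilon$-optimal member with $O(\sqrt{p\Gamma}/\epsilon)$ pieces. Its running time is $2^{O(\sqrt{p\Gamma}/\epsilon)}$ times a polynomial in the input size.

**Proof:** A target with $T(0+)\ge V$ may be replaced by the constant fee $V$, so assume that $T\le2V$. In the convex case, $T(Lx)/V$, extended continuously to $x=0$, belongs to $\mathcal G$. In the concave case, $2-T(L-Lx)/V$ does, extended continuously to $x=1$.

Apply Lemma 4.5 with the least $n$ for which $7V/n^2\le4\delta$, and undo the transformation. In the concave case, also add $7V/n^2$. This gives a list within the class that contains, for each target $T$, a tariff $S$ with $T\le S\le T+4\delta$. Since $Q=1$, this $S$ covers $T$. Now apply Lemma 4.1. □

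The bound $W^*\ge1/4$ served only to express the final error. Choosing units with $V=Q=1$ instead shows that Theorems 4.4 and 4.6 hold with $\Gamma$ replaced by 1 if an error of $\epsilon VQ$ is acceptable.

## CHAPTER 5: NETWORKS THAT AMPLIFY PRICING ERRORS

Section 5.1 constructs a network that turns a toll error of size $g$ into a loss of order $\sqrt{pg}$ per user. Sections 5.2 and 5.3 use it to bound the number of pieces and the running time from below.

### 5.1. Chains

Fix $0<g\le h\le Z\le1$ with $pg\le1$, and put

$$N=\lceil2\sqrt{p/g}\,\rceil,\qquad\omega=2p/N+4Z,\qquad\xi=N(14g+h/p).$$

Then $2p\le N\le3\sqrt{p/g}$, and

$$\xi\le42\sqrt{pg}+3h/\sqrt{pg}.\tag{5.1}$$

For a tariff $S$, write $\bar S=\min\{S,Z\}$. A *test* is a triple $(\ell,\ell',b)$ with $\ell,\ell'\in(0,1]$ and $|b|\le h$. Its *reading* under $S$ is $\bar S(\ell)-\bar S(\ell')-b$.

Two tests, possibly identical, define a *chain*. It has origins $o_1,\dots,o_N$, junctions $u_0,\dots,u_N$ and one destination.

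- An untolled link joins $u_i$ to the destination. At flow $v_i$ its time is $1+w_i$, where $w_0=1$, $w_i=v_i^p$ for $0<i<N$, and $w_N=(v_N/N)^p$.
- Origin $o_i$ uses the first test if $i$ is odd and the second if $i$ is even. If that test is $(\ell,\ell',b)$, the origin has a *left* link to $u_{i-1}$ with chargeable length $\ell$ and time 2. It also has a *right* link to $u_i$ with chargeable length $\ell'$ and time $2+b$.
- Every left and right link has a parallel untolled bypass that is slower by $Z$.
- Each $o_i$ has one unit of potential demand, with trip value $4+\omega$. Junction $u_N$ has $N$ units, with trip value $2+\omega$.

In the *baseline* flow, everyone travels and each $o_i$ uses its tolled left link. All $w_i$ then equal one, and the social benefit is $2N\omega$. The *loss* of a flow is $\Lambda=2N\omega-W$.

**Lemma 5.1:** Every equilibrium of a chain under any tariff $S$ satisfies the following.

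(a) $\Lambda\ge-\xi p$.

(b) If both readings are at least $g$, then $\Lambda\ge(1-\xi)p$.

(c) If $S<Z$ on $(0,1]$ and both readings are at most $6g$, then $\Lambda\le(1+\xi)p$.

(d) If $S<Z$ on $(0,1]$ and the readings are either both nonpositive or equal to $2g$ and $-4g$ in some order, then $\Lambda\le\xi p$.

**Proof:** Let $a_i$ be the reading of the test at $o_i$, so $|a_i|\le2Z$. The bypasses make $\bar S$ the effective toll. If any user from $o_i$ goes left, then $w_i\ge w_{i-1}+a_i$. If any goes right, then $w_i\le w_{i-1}+a_i$.

For $0<j<N$, a flow $v_j>1$ requires users from both $o_j$ and $o_{j+1}$. Therefore

$$w_j>1\quad\Longrightarrow\quad w_{j+1}\ge w_j+a_{j+1}\ \text{ and }\ w_{j-1}\ge w_j-a_j.\tag{5.2}$$

Also, $v_N\le N+1$ gives

$$w_N\le(1+1/N)^p\le1+2p/N.\tag{5.3}$$

We first show that everyone travels. Suppose that some $w_j$ exceeds $1+2p/N+2Z$. If the two readings have a nonnegative sum, every sum of consecutive $a_i$ is at least $-2Z$. Applying (5.2) repeatedly to the right then contradicts (5.3). Otherwise, every such sum is at most $2Z$, and applying (5.2) repeatedly to the left contradicts $w_0=1$.

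So going left costs at most $4+2p/N+3Z<4+\omega$. By (5.3), the users at $u_N$ also pay less than their trip value. Hence all demand is served, and $\Lambda$ is the increase in total travel time over the baseline.

Let $x_i$ be the flow going right from $o_i$, and put $x_{N+1}=0$. Let $\bar v_i$ be the baseline flows. Then $v_0-\bar v_0=-x_1$, and $v_i-\bar v_i=x_i-x_{i+1}$ for $i\ge1$.

For $i\ge1$, the convex function $v_iw_i$ has derivative $(p+1)w_i$, so

$$(p+1)(x_i-x_{i+1})\le v_iw_i-\bar v_i\le(p+1)w_i(x_i-x_{i+1}).$$

The offsets $b$ change the total time by at most $Nh$, and bypasses can only increase it. Summing the left inequalities and including the link from $u_0$ gives

$$\Lambda\ge px_1-Nh .$$

This proves (a). For (b), suppose that $x_1<1$. Then $w_1\ge1+g$, and (5.2) gives $w_N\ge1+Ng\ge1+4p/N$, contrary to (5.3). So $x_1=1$, and (b) follows.

In (c) and (d), no bypass is used. Summation by parts gives

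$$\sum_{i=1}^Nw_i(x_i-x_{i+1})=x_1+\sum_{i=1}^Nx_i(w_i-w_{i-1})\le x_1+6Ng .$$

Hence $\Lambda\le px_1+12pNg+Nh$, which proves (c).

For (d), it remains to show that $px_1\le2g$. If $x_1>0$, let $j$ be maximal with $x_1,\dots,x_j>0$. Then $x_1=\sum_{i=1}^j(v_i-\bar v_i)$, and $w_i\le1+a_1+\dots+a_i$ for $i\le j$. These partial sums of readings are nonpositive for $i\ge2$, and $a_1\le2g$. Thus $x_1\le v_1-1\le2g/p$. □

We now choose the tests. Let $\beta=1$ for $\mathcal M$ and $\beta=2$ for $\mathcal C^\pm$. Take a rational $0<c\le1/2000$ and an integer $\nu$ with $\nu^\beta\ge p$. Unless stated otherwise, set

$$g=c^2/\nu^\beta,\qquad h=8g\nu^{\beta-1},\qquad Z=L=1 .$$

By (5.1), $\xi\le66c$.

For $1\le i\le\nu$, let $b_i$ equal $4g$ for $\mathcal M$, $6gi$ for $\mathcal C^+$, and $6g(\nu+1-i)$ for $\mathcal C^-$. Define

$$y_i(S)=\bar S\Big(\frac i\nu\Big)-\bar S\Big(\frac{i-1/2}{\nu}\Big)-b_i .$$

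For $y\in\{2g,-4g\}^\nu$, let $T_y$ be the continuous tariff with slope $2\nu(b_i+y_i)$ on $[(i-1)/\nu,i/\nu]$. Since $0\le b_i+y_i\le h$, its slopes and values are at most $2\nu h<1/2$. The choice of $b_i$ puts $T_y$ in the class under consideration, and $y_i(T_y)=y_i$. Both $y_i(S)$ and $\pm(y_i(S)-y_i)$ are readings of tests.

A network of $M$ disjoint chains with $Z=1$ has $V\le9$, $Q=2NM$ and $8NM\le W^*\le18NM$. Consequently

$$\Gamma\le3,\qquad Mp\ge\frac{\sqrt{pg}}{54}\,W^*.\tag{5.4}$$

### 5.2. The Number of Linear Pieces

**Theorem 5.2:** There are constants $\epsilon_0,c_0>0$ such that the following hold for all $p\ge1$ and $\epsilon\le\epsilon_0$.

(a) For every $\Gamma_0\ge6$, some network with $\Gamma\le\Gamma_0$ has no $\epsilon$-optimal tariff for $\mathcal M$ with fewer than $c_0\,p\,\epsilon^{-2}\log\Gamma_0$ pieces.

(b) For each of $\mathcal C^\pm$, some network with $\Gamma\le3$ has no $\epsilon$-optimal tariff with fewer than $c_0\sqrt p/\epsilon$ pieces.

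Both statements allow the competing tariff to be discontinuous, to lie outside the class, and to be judged by its best equilibrium.

**Proof:** Let $\nu\ge8$ be even and $c=1/2000$. Choose $y$ alternating for $\mathcal M$ and constant for $\mathcal C^\pm$. Consecutive numbers $b_i+y_i$ then differ by $6g$. For each $i$ and each sign, build a chain in which both tests read $\pm(y_i(S)-y_i)$.

Take $I$ copies of these $2\nu$ chains, with $I=\lfloor\log_2(\Gamma_0/3)\rfloor$ in (a) and $I=1$ in (b). In copy $t\in\{0,\dots,I-1\}$, scale times and trip values by $2^t$ and flows by $2^{-t}$, and add $t$ to every positive chargeable length. Set $L=I$.

This scaling preserves benefits and losses, and Lemma 5.1 applies in copy $t$ to the tariff $2^{-t}S(t+\cdot)$. The second inequality in (5.4) still holds, with $M=2\nu I$. Moreover, $V\le9\cdot2^{I-1}$, $Q\le8N\nu$ and $W^*\ge16N\nu I$. Hence $\Gamma\le3\cdot2^I\le\Gamma_0$ in (a).

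Consider the tariff equal to $2^t(\tfrac12+T_y(\ell-t))$ on $(t,t+1]$. It belongs to the class, stays below $2^t$ on that interval, and makes every reading zero. The baseline is an equilibrium under it, so $\mathrm{OPT}$ is at least the baseline benefit.

Now let $S$ have $n$ pieces, and cap it at $2^t$ on each $(t,t+1]$. Cutting at the integers and capping leave at most $2(n+I-1)$ pieces. Divide $(0,I]$ into $\nu I/2$ blocks of length $2/\nu$, each open on the left. The capped function is affine on all but at most $2n+I$ blocks.

On a block where it is affine, the two tested increments are equal. In the units of that copy, their reference values differ by $6g$. So one of the block's four chains has reading at least $3g$. By Lemma 5.1(a) and (b), every equilibrium has total loss at least

$$\big(\nu I/2-2n-I-\xi M\big)\,p.\tag{5.5}$$

If $n\le\nu I/16$, this is at least

$$\frac{Mp}{16}\ge\frac{c}{864}\sqrt{p/\nu^\beta}\;W^* .$$

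Choose the largest even $\nu$ for which the coefficient of $W^*$ exceeds $\epsilon$. Then $\nu=\Theta((p/\epsilon^2)^{1/\beta})$. For a small enough $\epsilon_0$, the requirements $\nu\ge8$ and $\nu^\beta\ge p$ hold. □

Pricing schemes are often judged by their gain over charging nothing. By that measure, no fixed number of pieces gives any guarantee.

**Corollary 5.3:** For all $n,p\ge1$ and $\eta>0$, there is a network with $\Gamma\le3$ on which a nondecreasing tariff improves on the untolled equilibrium, while no tariff with $n$ pieces achieves more than a fraction $\eta$ of that improvement.

**Proof:** Use the preceding network for $\mathcal M$ with $I=1$, leaving $c$ and $\nu$ free. Under the zero tariff, exactly $\nu/2$ chains read $6g$ and all other readings are nonpositive. By Lemma 5.1, the untolled loss is within $2\nu\xi p$ of $\nu p/2$.

The reference tariff removes this loss. By (5.5), a tariff with $n$ pieces removes a fraction of at most

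$$\frac{2n+1+4\nu\xi}{\nu/2-2\nu\xi}.$$

This is below $\eta$ when $c$ is small and $\nu$ is large. □

### 5.3. Computational Limits

We use the following result (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $d_0,\rho_0>0$ such that, in graphs with $\nu$ vertices and maximum degree at most $d_0$, it is NP-hard to find a vertex cover whose size is within $\rho_0\nu$ of the minimum.

The Gap Exponential Time Hypothesis, or Gap-ETH, is due to Dinur (2016) and Manurangsi and Raghavendra (2017). It concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that even randomized algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable formulas from those in which every assignment violates a certain fixed fraction of the clauses. The reductions of Papadimitriou and Yannakakis have linear size. Under Gap-ETH, the vertex cover task therefore needs time $2^{\Omega(\nu)}$.

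Below, an algorithm must return a piecewise linear tariff with rational data.

**Theorem 5.4:** There are constants $c_1,\epsilon_1>0$ for which the following hold.

(a) Assume Gap-ETH and fix any $p$. Even when $\Gamma\le3$, no algorithm finds $\epsilon$-optimal tariffs, for all $\epsilon$, in time $2^{c_1p/\epsilon^2}$ times a polynomial for $\mathcal M$. The same holds with $2^{c_1\sqrt p/\epsilon}$ for each of $\mathcal C^\pm$.

(b) If $p$ is part of the input, finding an $\epsilon_1$-optimal tariff for $\mathcal M$ is NP-hard, even when $\Gamma\le3$.

(c) Finding an $\epsilon_1$-optimal tariff for the class of all tariffs is NP-hard, even when $p=1$ and $\Gamma\le3$.

(d) For each of $\mathcal M$ and $\mathcal C^\pm$, finding a tariff whose equilibria have benefit at least $(1-\epsilon_1)\mathrm{OPT}$ is NP-hard, even when $p=1$.

**Proof:** Given a graph as above, build one chain for each vertex $i$, with both readings $2g-y_i(S)$. Build one chain for each edge $ij$, with readings $y_i(S)$ and $y_j(S)$. There are $M\le(1+d_0)\nu$ chains.

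Given a tariff $S$, take all vertices with $y_i(S)\le g$, and add one endpoint of each edge that remains uncovered. This yields a vertex cover $C(S)$. Each vertex taken corresponds to a distinct chain with both readings at least $g$. By Lemma 5.1(a) and (b), the total loss under $S$ is at least $(|C(S)|-\xi M)p$.

Conversely, let $C^*$ be a minimum cover. Put $y_i=-4g$ on $C^*$ and $y_i=2g$ elsewhere. Under $T_y$, Lemma 5.1(c) applies to the chains of the vertices in $C^*$, and Lemma 5.1(d) applies to all other chains. The total loss is at most $(|C^*|+\xi M)p$.

Hence any tariff whose benefit is within $cMp$ of $\mathrm{OPT}$ gives

$$|C(S)|\le|C^*|+(2\xi+c)M\le|C^*|+133cM .$$

Fix $c\le\rho_0/(133(1+d_0))$. Such a tariff then solves the vertex cover task. By (5.4), it suffices to take

$$\epsilon\le c\sqrt{pg}/54=(c^2/54)\sqrt{p/\nu^\beta}.$$

With $\epsilon$ within a factor of two of this bound, $(p/\epsilon^2)^{1/\beta}=\Theta(\nu)$. This proves (a). Taking $\beta=1$ and $p=\nu$ proves (b).

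For (c), take $p=1$, $g=c^2$, $h=8g$ and $b_i=4g$. Replace $T_y$ by the tariff that equals $b_i+y_i$ at $i/\nu$ and zero elsewhere. Then $\xi\le66c$ still holds, and the argument applies with $\epsilon=c^2/54$.

For (d), take $p=1$, $g=c^2/\nu^{2\beta}$, $h=8g\nu^{\beta-1}$ and $Z=3\nu h$. Again $T_y<Z$ and $\xi\le66c$. Now $NZ\le72c$, so the baseline benefit of a chain is $4+8NZ\le4+576c$. Lemma 5.1(a) gives $\mathrm{OPT}\le5M$. A relative error of $c/5$ is thus an absolute error of at most $cM$. □

## CHAPTER 6: CONCLUSIONS

Under polynomial travel times and bounded elastic demand, the best nondecreasing distance tariff can be approximated on any network to within a prescribed fraction of the first-best benefit. The number of linear pieces required depends on the degree, the accuracy and $\Gamma$, and Theorems 4.4 and 5.2 determine its order. The size of the network plays no further role. Wilson's inverse-square rate, however, does not hold uniformly over congested networks, and two pieces may miss nearly all of the gain from pricing.

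The results have limits. The algorithms have large constants and are not proposed as practical procedures. For fixed $p$ and $\epsilon$, the bound in Theorem 4.4 is polynomial only when $\Gamma$ is polynomially bounded, and we do not know whether this restriction can be removed. For bounded $\Gamma$, the best exponent for nondecreasing tariffs lies, under Gap-ETH, between the orders $p\epsilon^{-2}$ and $p^3\epsilon^{-4}\log(2p/\epsilon)$. Finally, the lower bounds use constructed networks, so simple tariffs may still perform well in a particular city.

## APPENDIX

This appendix proves Lemma 2.2. It uses the method of Frank and Wolfe (1956) with inexact subproblems (see Jaggi, 2013), and solves the subproblems by rounding, as in Hassin (1992).

Choose units with $V=Q=1$, let $m=|\Omega|$, and assume that $\zeta\le1$. By Lemma 2.1, we may restrict attention to flows with $d_k\le q_k$, so that $v_a\le1$. Links with $s_a(0)\ge1$ can be deleted without changing $\min F_T$.

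*Bounding the travel times.* If $s_a(1)\le2$, put $c_a=1$. Otherwise, use bisection to find a rational $c_a$ with $1\le s_a(c_a)\le2$. Replace $s_a(v)$ by $s_a(\min\{v,c_a\})$, and call the resulting convex objective $\bar F$. Then $\bar F\le F_T$.

Given any flow, reduce the path flows through links with $v_a>c_a$ until no such link remains. Each unit removed saves at least one unit of cost and forgoes at most one unit of benefit, so $\bar F$ does not increase. At the resulting flow, $\bar F=F_T$. It therefore suffices to minimize $\bar F$ within $\zeta$.

*Smoothing.* Put $w=\zeta/(4(m+|K|))$. Replace each capped travel time and each inverse demand by its average over $[x,x+w]$. The new functions keep their monotonicity and are Lipschitz with constant $2/w$. Each integral changes by at most $w$, so the new objective $\tilde F$ differs from $\bar F$ by at most $\zeta/4$. Along any feasible segment parametrized by $[0,1]$, the derivative of $\tilde F$ is Lipschitz with constant $C=2(m+|K|)/w$.

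*The subproblem.* The linearized objective assigns each link a weight in $(0,2]$. Round these weights up to multiples of $\zeta/(4m)$. A simple path then has one of $O(m^2/\zeta)$ rounded totals. For each OD pair and each total, dynamic programming finds a walk of least chargeable length.

Choose the walk with the least rounded total plus toll among those of chargeable length at most $L$, and remove its cycles. Since $T$ is nondecreasing, the resulting path is within $\zeta/4$ of the cheapest. Send $q_k$ along it if its cost is below the current smoothed inverse demand, and send nothing otherwise. This solves the linearized problem within $\zeta/4$.

*Convergence.* Start from the zero flow and use step lengths $\gamma_t=2/(t+2)$. The error $e_t$ in $\tilde F$ satisfies

$$e_{t+1}\le(1-\gamma_t)e_t+\gamma_t\zeta/4+C\gamma_t^2/2 .$$

By induction, $e_t\le\zeta/4+2C/(t+2)$ for $t\ge1$. After $\lceil8C/\zeta\rceil$ iterations, the error is at most $\zeta/2$ in $\tilde F$ and hence at most $\zeta$ in $\bar F$.

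The $t$th iterate averages the subproblem solutions with weights proportional to $1,\dots,t$. It therefore uses polynomially many paths, and all numbers have polynomial length. □
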